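# Below the Anchor: The Exact Limit of Multi-Group Disqualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rothblum and Yona call a classifier $\gamma$-fair if no alternative reduces its imbalance between two groups at a small enough cost in accuracy. They anchor $\gamma$ so that the Bayes predictor is fair at $\gamma=1$, reduce fair risk minimization to computing a Pareto frontier, and propose applying the requirement to a rich collection of groups. We determine how far this proposal can be carried. For linear regression with $0<\gamma<1$, least squares is fair to all groups up to an additive slack of $2(1-\sqrt\gamma)$. With any smaller positive slack, the optimal fair loss is NP-hard to approximate within any constant factor, even though Pareto frontiers and maximally imbalanced groups can be found in polynomial time. The same dichotomy holds for general convex losses and scaling functions: the best slack an efficient algorithm can guarantee is the one obtained by ignoring the groups. Below it, oracle algorithms need exponentially many calls, and fair classifiers need not exist.

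## 1 Introduction

A classifier that treats two groups unequally is hard to defend when a much fairer one is almost as accurate. Rothblum and Yona [RY21] turn this observation into a definition. A *scaling function* converts an increase in loss into units of fairness. An alternative *disqualifies* a classifier if the imbalance it removes exceeds the converted increase in loss. For the squared loss they convert an increase of $a$ into $\sqrt{2\gamma a/\eta}$, where $\eta$ is the smaller of the two groups' masses of positive examples. Smaller values of $\gamma$ make the requirement stricter.

**The anchor.** The constants are chosen so that the Bayes predictor is never disqualified at $\gamma=1$. In [RY21] this is a normalization, and the requirement starts to cost accuracy only when $\gamma<1$. Their worked example, for instance, turns on whether $\gamma$ is below $0.05$. For two groups, they give an algorithm for every $\gamma$ that uses a Pareto frontier oracle.

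**Many groups.** They also suggest forbidding disqualification on every pair from a large collection of overlapping groups. They observe that at $\gamma=1$ the collection can be almost arbitrary. Can their algorithm be extended to such collections below the anchor?

There is reason to hope so. Take linear regression, and protect every sufficiently large subset of the data. Each point of a Pareto frontier is then the solution of a convex quadratic program. The pair of groups on which a given classifier is most imbalanced can be found by dynamic programming over the number of positive examples in a group.

We show that the extension is nevertheless impossible, and that the anchor is exactly where the impossibility begins. If the scaling function drops below $\sqrt{2a/\eta}$ anywhere in the relevant range, the problem is NP-hard.

### 1.1 Related work

**Hardness of fair learning.** Auditing for multi-group fairness is equivalent to weak agnostic learning of the groups [HKRR18, KNRW18]. This gives no hardness for our collection, which is easy to audit. Laufer, Raghavan and Barocas [LRB25] show that a discrete search for a less discriminatory algorithm is NP-hard but can be approximated. For a fixed pair of groups, [CRC21] compute the range of disparities over nearly optimal models.

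The closest results concern optimizing jointly over groups and hypotheses, an oracle assumed in [DHL24]. Ardeshir et al. [ADHL26] prove that ERM over group-realizable concepts is NP-hard. Okoroafor [Oko26, Lemma 1.2] shows that exact joint optimization can be NP-hard when each class alone is easy. We prove hardness of *approximation* for the fair learning problem itself, over a convex class, with matching algorithms. We know of no earlier computational lower bound for $\gamma$-disqualification.

**Techniques.** Our reduction uses the link between two-prover games and quadratic maximization [FL92, BR95, Bri02], and the color-permutation device of [FHKS02]. Turning any bad example for one algorithm into hardness for all algorithms follows the pattern of [Rag08], although we assume only $\mathrm P\neq\mathrm{NP}$. The oracle bound hides spikes in a convex body, as in lower bounds for estimating diameters [BGK+01]. Square-root barriers similar to Theorem 1(iv) are known for surrogate regret [FW21, BT24].

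### 1.2 Our contributions

1. **The slack of a scaling function.** We define $\alpha^\star$ as the worst violation that plain risk minimization can incur, and compute it for both losses studied in [RY21]. We characterize the losses for which some scaling achieves $\alpha^\star=0$, and show that every such scaling grows at least like a square root near zero.

2. **A sharp threshold.** With slack $\alpha^\star$, one risk minimization solves the multi-group problem. With less, the problem is NP-hard to approximate, needs exponentially many oracle calls, and may be infeasible.

3. **The exact price of efficiency.** Below the threshold we determine the best loss an efficient algorithm can guarantee when a nearly perfect fair classifier exists. For slack at most $1$, it is the loss of the constant $1/2$.

**Organization.** Section 2 gives the definitions, Section 3 studies $\alpha^\star$, and Section 4 states the lower bounds. Section 5 treats small collections and the original two-group setting. The appendices contain all proofs.

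## 2 Multi-group disqualification

**Setup.** A dataset $D$ is a list of pairs $(x,y)\in\mathcal X\times\{0,1\}$, where $\mathcal X$ is the set of points that occur. Expectations are over a uniform entry of $D$. A classifier is a map $h:\mathcal X\to[0,1]$, and $\Delta(\mathcal H)$ is the convex hull of a class $\mathcal H$.

A *loss* is a function $\ell:\{0,1\}\times[0,1]\to[0,1]$ such that $\ell(y,\cdot)$ is convex, is $L$-Lipschitz for some $L$, and vanishes exactly at $y$. We write $\ell(h)=\mathbb E\,\ell(y,h(x))$. The main examples are the squared loss $(y-z)^2$ and the expected 0/1 loss $|y-z|$.

**Imbalance.** A group is a set $G\subseteq\mathcal X$ with $\eta_G=\Pr[x\in G,\ y=1]>0$. Put
$$u_G(h)=\mathbb E[h(x)\mid x\in G,\ y=1],\qquad \mathrm{Imb}_{T,S}(h)=u_T(h)-u_S(h),\qquad \eta_{T,S}=\min\{\eta_T,\eta_S\}.$$

**Scaling.** A *scaling function* is a continuous, non-decreasing, unbounded map $F:[0,\infty)\to[0,\infty)$ with $F(0)=0$. It is applied to the increase in overall loss divided by $\eta_{T,S}$. The choice in [RY21] is thus $F_\gamma(a)=\sqrt{2\gamma a}$. The *margin* of $h'$ against $h$ is
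$$M_{T,S}(h,h')=\mathrm{Imb}_{T,S}(h)-\mathrm{Imb}_{T,S}(h')-F\!\left(\frac{(\ell(h')-\ell(h))_+}{\eta_{T,S}}\right).$$
It never exceeds $2$.

We fix a tolerance $\tau\in[0,1)$ and excuse imbalances of at most $\tau$. The definition in [RY21] has $\tau=0$. Allowing $\tau>0$ shows that our bounds do not depend on a demand for exact balance.

**Definition 1.** A classifier $h'$ *$(\alpha,F)$-disqualifies* $h$ on $(T,S)$ if $\mathrm{Imb}_{T,S}(h)>\tau$ and $M_{T,S}(h,h')>\alpha$. Given a class $\mathcal H$ and a collection of groups $\mathcal C$, we call $h$ *$(\alpha,F)$-fair* if this happens for no $h'\in\mathcal H$ and no $T,S\in\mathcal C$.

Rothblum and Yona also allow a second slack, added to the loss difference. We set it to zero.

**Models of computation.** We write $\mathcal C_{\eta_0}$ for the collection of all groups with $\eta_G\ge\eta_0$. The class is given in one of two ways.

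- In the *linear model*, the input includes features $\phi:\mathcal X\to\mathbb Q^d$. The class $\mathcal H$ consists of all affine functions of $\phi$ that map $\mathcal X$ into $[0,1]$.
- In the *oracle model*, $\mathcal H$ is an unknown compact convex class containing the constants. A query is a lower semicontinuous convex function $\Phi:[0,1]^{\mathcal X}\to\mathbb R\cup\{\infty\}$. The answer is a minimizer of $\Phi$ over $\mathcal H$.

A Pareto frontier query, which minimizes the loss subject to a bound on the imbalance, is a special case of such a query.

## 3 The slack of a scaling function

The anchoring principle of [RY21] asks whether the Bayes predictor can be disqualified. We ask the same about the risk minimizer of a convex class, and record by how much.

**Definition 2.** A *witness* consists of a dataset, groups $T,S$ and classifiers $g,g'$ such that $\mathrm{Imb}_{T,S}(g)>\tau$ and $g$ minimizes the loss on the segment from $g$ to $g'$. Let $\alpha^\star=\alpha^\star(\ell,F)$ be the supremum of $\max\{0,M_{T,S}(g,g')\}$ over all witnesses.

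**Theorem 1.**

*(i) For the squared loss, $\alpha^\star=\max_{0\le d\le2}\,[\,d-F(d^2/2)\,]$. In particular, $\alpha^\star=2(1-\sqrt\gamma)_+$ for $F=F_\gamma$. Moreover, $\alpha^\star=0$ if and only if $F\ge F_1$ on $[0,2]$.*

*(ii) For the 0/1 loss, $\alpha^\star=2$ for every $F$.*

*(iii) A loss admits a scaling function with $\alpha^\star=0$ if and only if $\ell(1,\cdot)$ is strictly convex.*

*(iv) For every loss, $\alpha^\star=0$ implies $F(a)=\Omega(\sqrt a)$ as $a\to0$.*

The proof is in Appendix A. The upper bound in (i) is essentially the argument of [RY21, Theorem 1], applied to a constrained minimizer. Part (iii) identifies what separates their positive result for the squared loss from their negative result for the 0/1 loss. By (iv), a linear exchange rate between accuracy and fairness has $\alpha^\star>0$ under every loss.

## 4 Fair risk minimization

The number $\alpha^\star$ describes one algorithm, which never looks at the groups. Our main theorem shows that it limits every efficient algorithm.

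**Theorem 2.** *Fix a loss $\ell$, a scaling function $F$ and a slack $\alpha>0$.*

*If $\alpha\ge\alpha^\star$, every risk minimizer of a convex class is $(\alpha,F)$-fair for every collection of groups.*

*If $\alpha<\alpha^\star$, there is $c>0$ with the following property. Let $0<\xi<\min\{\alpha,c\}$, let $F_0\le F$ be any scaling function, and consider two cases:*

- ***Good:*** *some $(\xi,F_0)$-fair $h\in\mathcal H$ has $\ell(h)\le\xi$.*
- ***Bad:*** *every $(\alpha,F)$-fair $h\in\mathcal H$ has $\ell(h)\ge c$.*

*Then there is a constant $\eta_0>0$ such that, for the collection $\mathcal C_{\eta_0}$:*

*(i) Distinguishing the two cases in the linear model is NP-hard.*

*(ii) Distinguishing them with probability $2/3$ in the oracle model takes $2^{\Omega(|D|)}$ queries.*

*(iii) For some dataset and some finite class $\mathcal H$, no member of $\Delta(\mathcal H)$ is $(\alpha,F)$-fair with respect to $\mathcal H$.*

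Below $\alpha^\star$, then, an efficient algorithm that always returns a fair linear classifier cannot approximate the optimal fair loss within any constant factor, unless $\mathrm P=\mathrm{NP}$. This holds even if it competes only with classifiers that meet a far stricter standard. Part (ii) rules out a multi-group version of the reduction in [RY21, Theorem 4]. Part (iii) does the same for their existence lemma.

The proof is in Appendix B. For intuition, place many tiny copies of a witness beside a large population that is easy to predict. An alternative may move each copy part of the way from $g$ to $g'$. The class limits the total movement and imposes linear constraints on how it is distributed.

If the constraints force the movement to be spread thinly, no group notices it, and the accurate classifier is fair. If the movement can be concentrated, the affected copies form a pair of groups that reproduces the witness. We arrange for these concentrated patterns to partition the copies, so that a learner cannot repair them all while remaining accurate. Deciding which situation holds is NP-hard.

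For the two losses of [RY21] we obtain the optimal value of $c$.

**Theorem 3.** *Take either the squared loss with $F=F_\gamma$ and $0<\alpha<2(1-\sqrt\gamma)$, or the 0/1 loss with any $F$ and $0<\alpha<2$. Let $\lambda=\max\{\tau,\alpha-1\}$, and let $c^\star=(1-\lambda)^2/4$ or $c^\star=(1-\lambda)/2$, respectively.*

*(i) For all sufficiently small $\xi$, parts (i) and (ii) of Theorem 2 hold with $c^\star-\xi$ in place of $c$.*

*(ii) In either model, if $\hat h$ minimizes the loss over $\mathcal H$, then $\lambda\hat h+(1-\lambda)/2$ is $(\alpha,F)$-fair. In the good case its loss is at most $c^\star+\sqrt\xi$.*

In the linear model $\hat h$ solves a convex quadratic or linear program, so (ii) runs in polynomial time. The optimal efficient method is therefore to shrink the risk minimizer towards a constant, a group-oblivious version of the interpolation in [RY21, Theorem 2]. When $\tau=0$ and $\alpha\le1$, it must shrink all the way.

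Finally, allowing the learner to leave the class does not move the threshold $\gamma=1$.

**Theorem 4.** *Take the squared loss, $\tau=0$ and $0<\gamma<1$. There is $\alpha>0$ such that, for all $0<\xi<\alpha$ and $0<\gamma_0\le\gamma$, there are constants $\eta_0,c'>0$ with the following property. In the linear model with the collection $\mathcal C_{\eta_0}$, it is NP-hard to distinguish these cases:*

- *The Bayes predictor of $D$ lies in $\mathcal H$ and is $(\xi,F_{\gamma_0})$-fair.*
- *No classifier, in $\mathcal H$ or outside it, is $(\alpha,F_\gamma)$-fair and within $c'$ of the Bayes loss.*

Appendix C proves Theorems 3 and 4.

## 5 Discussion

**Small collections.** The lower bounds need a collection that is too large to list. Since $|\mathcal C|\le2^{|D|}$, the next proposition shows that Theorem 2(ii) is tight for $F_\gamma$, up to the constant in the exponent.

**Proposition 5.** *Let $\gamma\le1$, $\mathcal C\subseteq\mathcal C_{\eta_0}$ and $0<2\varepsilon\le\alpha\le 2$. Then $O(|\mathcal C|^2/\varepsilon+1/(\eta_0\varepsilon^2))$ oracle queries suffice to find an $(\alpha,F_\gamma)$-fair member of $\mathcal H$ whose loss exceeds that of any $(\alpha-2\varepsilon,F_\gamma)$-fair member by at most $\eta_0\varepsilon^2/2$.*

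**Two groups.** The same threshold appears with two groups when the benchmark is not convex. The algorithm of [RY21] queries only $\Delta(\mathcal H)$. Its guarantee, as formalized in their Appendix F, compares it with every classifier that is fair with respect to $\mathcal H$. No such algorithm can meet this guarantee below $\alpha^\star$, so the comparison should be with classifiers that are fair with respect to $\Delta(\mathcal H)$.

**Proposition 6.** *Take the squared loss and $0\le\alpha<\alpha^\star$. There are a dataset partitioned into two groups and finite classes $\mathcal H_0,\mathcal H_1$ with the same convex hull, such that the unique risk minimizer of the hull lies in $\mathcal H_0$, is $(0,F)$-fair with respect to $\mathcal H_0$, and is not $(\alpha,F)$-fair with respect to $\mathcal H_1$.*

Both propositions are proved in Appendix D.

**Scope.** Our $\eta_0$ does not depend on the size of the input, but it is very small. The NP-hardness proof uses the constraint that predictions lie in $[0,1]$, and we do not settle the case where the weights instead range over a Euclidean ball. For learners that may leave the class, Theorem 4 locates the threshold in $\gamma$ but does not give the optimal slack.

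## Appendix A. Proof of Theorem 1

For a witness, write $\eta=\eta_{T,S}$ and $d=\mathrm{Imb}_{T,S}(g)-\mathrm{Imb}_{T,S}(g')$. Only witnesses with $d>0$ can have a positive margin.

**(i)** Let $\chi=y\,(\mathbf 1_T/\eta_T-\mathbf 1_S/\eta_S)$. Then $\mathrm{Imb}_{T,S}(h)=\mathbb E[\chi h]$. Also $\mathbb E\chi^2\le1/\eta_T+1/\eta_S\le2/\eta$, even if the groups overlap. By Cauchy–Schwarz, any two classifiers satisfy
$$|\mathrm{Imb}_{T,S}(h)-\mathrm{Imb}_{T,S}(h')|\le\sqrt{2\,\mathbb E(h-h')^2/\eta}.\tag{1}$$
For a witness, the derivative of $r\mapsto\ell(g+r(g'-g))$ at $0$ is nonnegative. Hence $\ell(g')-\ell(g)\ge\mathbb E(g'-g)^2\ge\eta d^2/2$, and the margin is at most $d-F(d^2/2)$.

Conversely, fix $d\in[0,2]$ and a rational $0<\eta\le1/10$. Take points $x_T,x_S$ with label $1$ and mass $\eta$ each, and a point $x_0$ with label $0$ and mass $1-2\eta$. Let $T=\{x_T\}$ and $S=\{x_S,x_0\}$. With $\theta=d\eta/(1-2\eta)\le1/4$, define on $(x_T,x_S,x_0)$
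$$g=(1,\ 0,\ \tfrac12),\qquad g'=(1-\tfrac d2,\ \tfrac d2,\ \tfrac12+\theta).\tag{2}$$
Then $\mathrm{Imb}_{T,S}(g)=1$, and $g'$ lowers the imbalance by $d$. Along the segment, the terms of the loss that are linear in $r$ cancel, leaving
$$\ell(g+r(g'-g))=\ell(g)+r^2\eta\left(\frac{d^2}2+\frac{d^2\eta}{1-2\eta}\right).$$
So this is a witness, and its margin tends to $d-F(d^2/2)$ as $\eta\to0$. The remaining claims follow from $F_\gamma(d^2/2)=\sqrt\gamma\,d$.

**(ii)** Take two points $x_T,x_S$, each occurring once with each label, and let each form a group. Every classifier has loss $1/2$. The pair $g=(1,0)$, $g'=(0,1)$ has margin $2$.

**(iii)** Write $\ell_y=\ell(y,\cdot)$. Suppose $\ell_1$ is affine on $[z',z]$ with $z'<z$. Take four points with label $1$, the first two of equal mass, and let $g=(z,z',1,0)$ and $g'=(z',z,1,0)$. Let $T$ consist of the first and third points, and $S$ of the fourth. Make the third point heavy enough that $\mathrm{Imb}_{T,S}(g)>\tau$. The loss is constant on the segment and $d>0$, so the margin is positive for every $F$.

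Now suppose $\ell_1$ is strictly convex. By compactness,
$$\mu(r)=\min_{|z-z'|\ge r}\left[\ell_1(z)+\ell_1(z')-2\ell_1\!\left(\tfrac{z+z'}2\right)\right]$$
is positive and non-decreasing on $(0,1]$. In a witness with $d>0$, the mean of $|g-g'|$ over the positives of one of the two groups is at least $d/2$. So $|g-g'|\ge d/4$ on at least a $d/4$ fraction of those positives. Minimality of $g$ and convexity give
$$\ell(g')-\ell(g)\ \ge\ \ell(g)+\ell(g')-2\ell\!\left(\tfrac{g+g'}2\right)\ \ge\ \eta\,\psi(d),\qquad\text{where }\psi(d)=\tfrac d4\,\mu(\tfrac d4).$$
The function $\Psi(d)=\frac12\int_0^d\psi$ is continuous, strictly increasing and at most $\psi(d)$ on $(0,2]$. Taking $F=\Psi^{-1}$, extended with slope $1$ beyond $\Psi(2)$, gives $\alpha^\star=0$.

**(iv)** For $z\in(0,1)$ the right derivatives satisfy $\ell_0'(z)>0>\ell_1'(z)$. The function $p(z)=\ell_0'(z)/(\ell_0'(z)-\ell_1'(z))$ is therefore non-decreasing, with values in $(0,1)$. Let $\ell_p=(1-p)\ell_0+p\ell_1$. Then $z$ minimizes $\ell_{p(z)}$, and $\ell_p$ is non-increasing on $[0,z]$ whenever $p\ge p(z)$.

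Let $z_0=(1+\tau)/2$. For small $d>0$, put $N=\lfloor(1-z_0)/(2d)\rfloor$ and $z_j=z_0+jd$. Some $1\le j\le N$ has $p(z_j)-p(z_{j-1})\le1/N$. Choose a rational $p<1$ in $[p(z_j),p(z_j)+d]$. Since $z_{j-1}$ minimizes $\ell_{p(z_{j-1})}$,
$$\ell_p(z_{j-1})-\ell_p(z_j)\le(p-p(z_{j-1}))\cdot2Ld=O(d^2).$$
Take singleton groups $x_T,x_S$ of mass $1/2$ each, with label means $p$ and $1$. Then $g=(z_j,0)$ and $g'=(z_{j-1},0)$ form a witness with $\eta\ge p(z_0)/2$. Its margin is at least $d-F(Cd^2)$, where $C$ depends only on $\ell$ and $\tau$. So $\alpha^\star=0$ forces $F(Cd^2)\ge d$ for all small $d$. ∎

## Appendix B. Proof of Theorem 2

Suppose $h$ minimizes the loss over a convex class, $h'$ is in the class, and $\mathrm{Imb}_{T,S}(h)>\tau$. Then $h,h'$ form a witness, so the margin is at most $\alpha^\star$. This proves the first assertion. From now on, $\alpha<\alpha^\star$.

### B.1 The construction

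Fix a witness with margin greater than $\alpha$. Call its dataset $P$, its domain $\Omega$ and its groups $T_0,S_0$. Let $\eta_P=\eta_{T_0,S_0}$, and let $\ell_P$ denote loss on $P$. Let $I,I'$ be the imbalances of $g,g'$, and let $A=(\ell_P(g')-\ell_P(g))_+/\eta_P$. By continuity, some $\kappa\in(0,1)$ satisfies
$$I>\tau+\kappa,\qquad I-I'-F(A+\kappa)>\alpha+\kappa.\tag{3}$$
Set $c=\frac14\min\{\ell(0,\kappa/4),\ \ell(1,1-\kappa/4)\}$.

**Constants.** Given $\xi\in(0,1)$ and $F_0$, choose the following in order.

1. Let $\delta=\eta_P\xi^2/16$.
2. Let $R\ge\max\{4/\kappa,4/\xi\}$ be a power of $6$, large enough in terms of $\delta$ for Sections B.3 and B.4.
3. Choose a rational $0<\varepsilon\le\kappa\eta_P/((L+2)R)$. In particular, $\varepsilon\le1/R$.
4. Let $\rho=\min\{\ell(0,\varepsilon),\ell(1,1-\varepsilon)\}>0$.
5. Choose a rational $0<m\le\min\{\rho/16,\xi/4\}$ with $F_0(\rho\xi/(32m))\ge2$.
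6. Let $\eta_0=m\eta_P/R$.

If $g,g'$ are not rational-valued, replace them by rational-valued classifiers so close that (3) still holds and
$$\ell_P(g+r(g'-g))\ge\ell_P(g)-\varepsilon\qquad\text{for all }r\in[0,1].\tag{4}$$

**The dataset.** Let $V$ be a finite set and $\Sigma$ an alphabet of size $R$. The dataset has three parts.

- *Cells.* For each $(v,a)\in V\times\Sigma$ there is a copy of $P$ on the points $(\omega,v,a)$, $\omega\in\Omega$. The cells have equal masses, summing to $m$.
- *Control points.* There are points $q_{v,a}$ of equal masses summing to $m\varepsilon/2$, and a point $q$ of mass $m\varepsilon/2$. All have label $0$.
- *Bulk.* A point $b_0$ with label $0$ and a point $b_1$ with label $1$ share the remaining mass equally. Each has mass at least $\frac12-m\ge\frac14$.

All masses are realized by a list of length $O(|V|)$.

**The class.** For $c_0,c_1\in\mathbb R$ and $w\in\mathbb R^{V\times\Sigma}$ with mean $\bar w$, define $h=h_{c_0,c_1,w}$ by
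$$h(b_0)=c_0,\qquad h(b_1)=c_1,\qquad h(q_{v,a})=w_{v,a},\qquad h(q)=c_0+R(\bar w-c_0),$$
$$h(\omega,v,a)=c_0+(c_1-c_0)\,g(\omega)+(w_{v,a}-c_0)\,(g'(\omega)-g(\omega)).$$
Let $K\subseteq\mathbb R^{V\times\Sigma}$ be a convex set containing $\mathbf 0$ and $\mathbf 1$. Let $\mathcal H(K)$ consist of those $h_{c_0,c_1,w}$ with $w\in K$ that take values in $[0,1]$. This class is convex. It contains the constants $h_{z,z,z\mathbf 1}$ for $z\in[0,1]$. It also contains $h^\star=h_{0,1,\mathbf 0}$, whose loss is $m\ell_P(g)\le m$. The bulk and control points force every member to satisfy
$$c_0,c_1,w_{v,a}\in[0,1],\qquad|\bar w-c_0|\le1/R.\tag{5}$$

Call a member *near* if $c_0\le\varepsilon$ and $c_1\ge1-\varepsilon$, and *far* otherwise. A far member has loss at least $\rho/4$, from the bulk alone. On the cell $(v,a)$, a near member satisfies
$$\big|h-\big(g+w_{v,a}(g'-g)\big)\big|=\big|c_0(1-g')-(1-c_1)g\big|\le\varepsilon.\tag{6}$$

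For $\sigma:V\to\Sigma$, let $\mathbf 1_\sigma$ be the indicator vector of $\{(v,\sigma(v)):v\in V\}$. We use two kinds of sets $K$.

- $K$ is *flat* if every $w\in K$ with $w\ge0$ and $\bar w\le2/R$ has $\mathbb E_{v,a}\,w_{v,a}^2\le\delta/R$.
- $K$ is *planted* if it contains vectors $\mathbf 1_{\sigma_1},\dots,\mathbf 1_{\sigma_R}$ whose sum is $\mathbf 1$.

### B.2 Flat sets are good and planted sets are bad

**Lemma 7.** *If $K$ is flat, then $h^\star$ is $(\xi,F_0)$-fair for $\mathcal H(K)$ and $\mathcal C_{\eta_0}$. Hence the good case holds.*

*Proof.* Fix an alternative $h\in\mathcal H(K)$ and groups $T,S\in\mathcal C_{\eta_0}$.

Suppose $h$ is near. By (5), $w\ge0$ and $\bar w\le2/R$, so flatness applies. Positive examples occur only at $b_1$ and in the cells. We have $|h-h^\star|\le\varepsilon$ at $b_1$. By (6), $|h-h^\star|\le\varepsilon+w_{v,a}$ on the cell $(v,a)$. For any $G\in\mathcal C_{\eta_0}$, Cauchy–Schwarz gives
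$$|u_G(h)-u_G(h^\star)|\le\varepsilon+\sqrt{\frac{m\,\mathbb E_{v,a}w_{v,a}^2}{\eta_G}}\le\varepsilon+\sqrt{\frac\delta{\eta_P}}\le\frac\xi2.$$
So the margin of $h$ against $h^\star$ is at most $\xi$.

Suppose $h$ is far, so that $\ell(h)-\ell(h^\star)\ge\rho/8$. If $\eta_{T,S}\le4m/\xi$, the scaling term is at least $F_0(\rho\xi/(32m))\ge2$, and the margin is not positive. Otherwise, all but a $\xi/4$ fraction of the positives of each group lie at $b_1$. Every classifier then has $|\mathrm{Imb}_{T,S}|\le\xi/2$, so the margin is at most $\xi$. ∎

**Lemma 8.** *Let $K$ be planted, and put $h_j=h_{0,1,\mathbf 1_{\sigma_j}}$. Every near member of $\mathcal H(K)$ is $(\alpha,F)$-disqualified by some $h_j$. Every $(\alpha,F)$-fair member satisfies*
$$(c_1-c_0)\,I-2/R\le\max\{\tau,\ \alpha+I'\}\tag{7}$$
*and has loss at least $c$. Hence the bad case holds.*

*Proof.* The classifier $h_j$ equals $g'$ on the cells $(v,\sigma_j(v))$ and equals $g$ on the other cells. It takes values in $\{0,1\}$ on the bulk and control points, so it belongs to $\mathcal H(K)$. Its loss is at most $2m$, and more precisely
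$$\ell(h_j)\le m\ell_P(g)+\eta_0A+m\varepsilon.\tag{8}$$

Let $T_j$ and $S_j$ be the unions of the copies of $T_0$ and $S_0$ in the cells $(v,\sigma_j(v))$. Write $\mathrm{Imb}_j$ for their imbalance. Then $\eta_{T_j,S_j}=\eta_0$ and $\mathrm{Imb}_j(h_j)=I'$.

Fix $h\in\mathcal H(K)$. The quantity $\mathrm{Imb}_j(h)$ is the average, over the cells selected by $\sigma_j$, of the imbalance of $h$ within the cell. Each cell is selected by exactly one $\sigma_j$. By (5),
$$\frac1R\sum_j\mathrm{Imb}_j(h)=(c_1-c_0)I+(\bar w-c_0)(I'-I)\ \ge\ (c_1-c_0)I-\frac2R.$$
Choose $j$ for which $\mathrm{Imb}_j(h)$ is at least this average.

Suppose $h$ is near. Then $\mathrm{Imb}_j(h)\ge I-2\varepsilon-2/R\ge I-\kappa>\tau$. By (4) and (6), $\ell(h)\ge m(\ell_P(g)-(L+1)\varepsilon)$. Together with (8), this gives
$$\frac{(\ell(h_j)-\ell(h))_+}{\eta_0}\le A+\frac{(L+2)\varepsilon R}{\eta_P}\le A+\kappa.$$
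The margin of $h_j$ is therefore at least $I-\kappa-I'-F(A+\kappa)$, which exceeds $\alpha$ by (3).

A fair $h$ must thus be far. Then $\ell(h)\ge\rho/4\ge\ell(h_j)$, so the margin of $h_j$ is $\mathrm{Imb}_j(h)-I'$. Fairness requires $\mathrm{Imb}_j(h)\le\max\{\tau,\alpha+I'\}$, which proves (7).

By (3), the right side of (7) is below $I-\kappa$. Since $2/R\le\kappa/2$ and $0<I\le1$, we get $c_1-c_0\le1-\kappa/2$. So $c_0\ge\kappa/4$ or $c_1\le1-\kappa/4$, and the bulk contributes at least $c$ to the loss. ∎

For **part (iii)** of the theorem, take $|V|=1$ and $K=\mathbb R^\Sigma$, which is planted. Let $\mathcal H=\{h_1,\dots,h_R\}$. Every member of $\Delta(\mathcal H)$ is near, so some $h_j$ disqualifies it.

### B.3 NP-hardness

We use two published results.

- **Gap coloring** [Pet94]. For some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.
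- **Parallel repetition** [Raz98]. If a two-prover one-round game has value at most $1-\epsilon$, its $k$-fold repetition has value at most $\vartheta^k$. Here $\vartheta<1$ depends only on $\epsilon>0$ and the sizes of the answer sets.

Given a graph $(U,E)$, order the endpoints of each edge and consider the following game. The first prover receives a uniform edge and returns an ordered pair of distinct colors. The second receives a uniform endpoint of that edge and returns a color. They win if they agree on that endpoint. For graphs of the second kind the value is at most $1-\epsilon_0/2$. Let $\vartheta$ be the corresponding constant, and take $R=6^k$ with $4\vartheta^k\le\delta$.

Let $V=E^k$, and let $\Sigma$ be the set of $k$-tuples of ordered pairs of distinct colors. A string $s\in\{1,2\}^k$ selects endpoints $v|_s\in U^k$ from $v\in V$, and colors $a|_s\in[3]^k$ from $a\in\Sigma$. Let $K$ be the set of $w$ for which some $t\in\mathbb R$ and $z\in\mathbb R^{U^k\times[3]^k}$ satisfy
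$$\sum_aw_{v,a}=t,\qquad\sum_{a:\ a|_s=\beta}w_{v,a}=z_{v|_s,\beta}\qquad\text{for all }v,s,\beta.$$
This is a linear subspace. It contains $\mathbf 1$, with $t=R$ and $z\equiv2^k$.

A rational basis of $K$ can be computed in polynomial time. For each point $x$, the value $h_{c_0,c_1,w}(x)$ is linear in $c_0$, $c_1$ and the coordinates of $w$ in this basis. Let $\phi(x)$ be its vector of coefficients. The constants are already among these linear functions, so $\mathcal H(K)$ is exactly the class of the linear model.

*If the graph is 3-colorable, then $K$ is planted.* Fix a proper coloring. For a $k$-tuple $\pi$ of permutations of the colors, let $\sigma_\pi(v)$ color the $i$th edge of $v$ by the fixed coloring followed by $\pi_i$. Then $\sigma_\pi(v)|_s$ depends only on $\pi$ and $v|_s$, so $\mathbf 1_{\sigma_\pi}\in K$. Exactly one permutation maps a given ordered pair of distinct colors to another given pair. Hence these $6^k$ vectors sum to $\mathbf 1$.

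*If the graph is of the second kind, then $K$ is flat.* Let $w\in K$ be nonnegative and nonzero, with $t=R\bar w\le2$. In the repeated game, let the provers answer independently, using the distributions $w_{v,\cdot}/t$ and $z_{u,\cdot}/t$ on questions $v$ and $u$. Nonnegativity gives $z_{v|_s,a|_s}\ge w_{v,a}$. Therefore
$$\vartheta^k\ \ge\ \frac1{t^2}\,\mathbb E_{v,s}\sum_aw_{v,a}\,z_{v|_s,a|_s}\ \ge\ \frac R4\,\mathbb E_{v,a}\,w_{v,a}^2.$$
So $\mathbb E_{v,a}w_{v,a}^2\le\delta/R$. Lemmas 7 and 8 now prove **part (i)**.

### B.4 The oracle bound

Let $V=[n]$ and $\Sigma=\mathbb Z_R$, with $12/\log_2R\le\delta$. Call a set $\mathcal E\subseteq\Sigma^n$ *large* if $|\mathcal E|\ge2^{-n}R^n$. Let $w^{\mathcal E}$ be the average of $\mathbf 1_\sigma$ over $\sigma\in\mathcal E$. Define
$$K_0=\mathrm{conv}\big(\{\mathbf 0,\mathbf 1\}\cup\{w^{\mathcal E}:\mathcal E\text{ large}\}\big),\qquad K_\sigma=\mathrm{conv}\big(K_0\cup\{\mathbf 1_{\sigma+j}:j\in\mathbb Z_R\}\big),$$
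where $\sigma+j$ adds $j$ to every coordinate. Every $K_\sigma$ is planted.

*The set $K_0$ is flat.* For a large $\mathcal E$, the row $w^{\mathcal E}_{v,\cdot}$ is the distribution of the $v$th coordinate of a uniform element of $\mathcal E$. Let $p_v$ be its largest entry. Its entropy is at most $1+(1-p_v)\log_2R$. By subadditivity, the $n$ entropies sum to at least $n\log_2R-n$. Thus $\mathbb E_vp_v\le2/\log_2R$, and
$$\mathbb E_{v,a}(w^{\mathcal E}_{v,a})^2\le\frac{\mathbb E_vp_v}R\le\frac2{R\log_2R}.$$
By convexity, the same bound holds for every convex combination $w'$ of $\mathbf 0$ and the vectors $w^{\mathcal E}$. Any $w\in K_0$ has the form $\nu\mathbf 1+w'$ with $0\le\nu\le\bar w$. If $\bar w\le2/R$, then $R\,\mathbb E_{v,a}w_{v,a}^2\le8/R+4/\log_2R\le\delta$.

*One query rarely distinguishes $K_0$ from $K_\sigma$.* Fix an oracle for $\mathcal H(K_0)$, a query $\Phi$ and its answer $h_0$. Let $Z$ be the set of $w$ for which some $[0,1]$-valued $h_{c_0,c_1,w}$ has $\Phi(h_{c_0,c_1,w})<\Phi(h_0)$. As a projection of a convex set, $Z$ is convex. It is disjoint from $K_0$.

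Kakutani's lemma [Kak37] states that two disjoint convex subsets of a real vector space extend to two complementary convex sets. So there is a convex set $Z'\supseteq Z$ whose complement is convex and contains $K_0$.

The set $\mathcal E=\{\sigma:\mathbf 1_\sigma\in Z'\}$ is not large, since otherwise $w^{\mathcal E}$ would lie in both $Z'$ and $K_0$. For uniform $\sigma$, then, all $R$ vectors $\mathbf 1_{\sigma+j}$ avoid $Z'$ with probability at least $1-R2^{-n}$. In that event $K_\sigma$ is disjoint from $Z$, so $h_0$ also minimizes $\Phi$ over $\mathcal H(K_\sigma)$.

Let the oracle for $\mathcal H(K_\sigma)$ copy the oracle for $\mathcal H(K_0)$ whenever that answer is valid. Fix the coins of an algorithm making $Q$ queries, and apply a union bound along its run on $K_0$. The run on $K_\sigma$ differs with probability at most $QR2^{-n}$. By Lemmas 7 and 8, $K_0$ gives the good case and every $K_\sigma$ gives the bad case. Success probability $2/3$ therefore requires $Q\ge2^n/(3R)$. Since $|D|=O(n)$, this proves **part (ii)**. ∎

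## Appendix C. Proofs of Theorems 3 and 4

**Theorem 3(i).** For the squared loss, use the witness (2) with $d=2$ and small $\eta$. For the 0/1 loss, use the witness from Theorem 1(ii). Both are rational, have margin greater than $\alpha$, and have $I=1$ and $I'=-1$.

By (7), in the planted case every fair member has $c_0+(1-c_1)\ge e$, where $e=(1-\lambda-\xi/2)_+$. Its loss on the bulk is at least $(\frac12-m)e^2/2$ for the squared loss, and at least $(\frac12-m)e$ for the 0/1 loss. Since $m\le\xi/4$, each bound is at least $c^\star-\xi$.

**Theorem 3(ii).** The classifier $\lambda\hat h+(1-\lambda)/2$ lies in $\mathcal H$, and all its imbalances are at most $\lambda$. If $\lambda=\tau$, it is fair by definition. If $\lambda=\alpha-1$, every margin against it is at most $\lambda+1=\alpha$.

In the good case $\ell(\hat h)\le\xi$. By the triangle inequality in $L^2$, the squared loss of the mixture is at most $(\frac{1-\lambda}2+\lambda\sqrt\xi)^2\le c^\star+\sqrt\xi$. By linearity, its 0/1 loss is at most $c^\star+\xi$. ∎

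**Theorem 4.** For rational $p\in(0,1)$, take singleton groups $x_T,x_S$ with masses $\frac p{1+p},\frac1{1+p}$ and label means $1,p$. Then $\eta_P=p/(1+p)$. Let $g=(1,p)$, which is the Bayes predictor, and let $g'=(p,1)$. This is a witness with margin
$$(1-p)\left(2-\sqrt{2\gamma(1+1/p)}\right),$$
which is positive when $p$ is close to $1$. Let $\alpha$ be half of this margin. Run the reduction of Appendix B with this witness and $F_0=F_{\gamma_0}$, and set $c'=m\varepsilon$. Now $h^\star$ is the Bayes predictor of $D$, so Lemma 7 handles the flat case.

In the planted case, let $h$ be any classifier with $\ell(h)\le\ell(h^\star)+c'$. Then $\mathbb E(h-h^\star)^2\le m\varepsilon$. So the squared distance from $h$ to $g$ within a cell is at most $\varepsilon$ on average over the cells. Applying (1) in each cell, and then Jensen's inequality, gives
$$\frac1R\sum_j\mathrm{Imb}_j(h)\ge I-\sqrt{2\varepsilon/\eta_P}\ge I-\kappa.$$
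Choose $j$ with $\mathrm{Imb}_j(h)\ge I-\kappa$. Since $\ell(h)\ge\ell(h^\star)=m\ell_P(g)$, inequality (8) gives $(\ell(h_j)-\ell(h))_+/\eta_0\le A+\kappa$. By (3), $h_j$ disqualifies $h$. ∎

## Appendix D. Proofs of Propositions 5 and 6

**Proposition 5.** For each ordered pair of groups, define
$$B^\star(\Lambda)=\min_{h'\in\mathcal H}\left[\mathrm{Imb}_{T,S}(h')+F_\gamma\big((\ell(h')-\Lambda)_+/\eta_{T,S}\big)\right].$$
A classifier $h$ is $(\alpha,F_\gamma)$-fair exactly when $\mathrm{Imb}_{T,S}(h)\le\max\{\tau,\alpha+B^\star(\ell(h))\}$ for all pairs. The function $B^\star$ is non-increasing. With $\zeta=\eta_0\varepsilon^2/2$, subadditivity of the square root gives $B^\star(\Lambda)\le B^\star(\Lambda+\zeta)+\varepsilon$.

Take a grid of $[-1,1]$ that contains $1$ and has spacing at most $\varepsilon$. For each pair and each grid point $t$, query the least loss $\varphi(t)$ subject to $\mathrm{Imb}_{T,S}\le t$. Let $B(\Lambda)$ be the minimum of $t+F_\gamma((\varphi(t)-\Lambda)_+/\eta_{T,S})$ over feasible $t$. The oracle's answers show that $B^\star\le B$. Rounding imbalances up to the grid shows that $B\le B^\star+\varepsilon$.

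For $\Lambda=0,\zeta,\dots,\lceil1/\zeta\rceil\zeta$, minimize the loss subject to
$$\mathrm{Imb}_{T,S}(h)\le\max\{\tau,\ \alpha-\varepsilon+B(\Lambda)\}\quad\text{for all pairs}.$$
Return the first solution with $\ell(h)\le\Lambda$. It is fair, because $B(\Lambda)-\varepsilon\le B^\star(\Lambda)\le B^\star(\ell(h))$.

Now let $h^\circ\in\mathcal H$ be $(\alpha-2\varepsilon,F_\gamma)$-fair. Such a classifier exists, since constants are fair. Let $\Lambda$ be its loss rounded up to a multiple of $\zeta$. Then $B^\star(\ell(h^\circ))\le B(\Lambda)+\varepsilon$, so $h^\circ$ is feasible at $\Lambda$. The algorithm therefore stops by this value, with loss at most $\ell(h^\circ)+\zeta$. ∎

**Proposition 6.** Take the witness (2), with $d$ and $\eta$ chosen so that its margin exceeds $\alpha$ and $F(1/(20\eta))\ge2$. Split $x_0$ into two points of equal mass. Let $e$ be $+\frac14$ on one of them, $-\frac14$ on the other, and $0$ elsewhere. Put
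$$\mathcal H_0=\{g,\ g'+e,\ g'-e\},\qquad\mathcal H_1=\mathcal H_0\cup\{g'\}.$$
The two classes have the same hull. The residual $y-g$ is orthogonal to both $g'-g$ and $e$. Hence $\ell(h)=\ell(g)+\mathbb E(h-g)^2$ on the hull, and $g$ is the unique minimizer.

We have $\ell(g'\pm e)-\ell(g)\ge(1-2\eta)/16\ge1/20$, so no member of $\mathcal H_0$ has a positive margin against $g$. In $\mathcal H_1$, the classifier $g'$ has margin greater than $\alpha$. ∎
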